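# Optimality Constraints for Tchebycheff Cones and the Genus of Algebraic Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be a real analytic extended Tchebycheff system of dimension $N$ on a compact interval or a circle, and let $\mathcal P_V$ be the cone of its nonnegative elements. We study polynomial identities $\Phi(p,c)=0$ that are linear in $p$ and hold for all complementary pairs $p\in\mathcal P_V$, $c\in\mathcal P_V^*$. For ordinary polynomials, Rudolf, Noyan and Alizadeh found cubic identities of this kind that are not generated by the bilinear ones. For $N\ge 60k$ we determine all systems that have such an identity of degree at most $k$ in $c$. A single one forces $V$ to be a Riemann–Roch space of a possibly singular algebraic curve. On an interval the identity exists if and only if the curve can be chosen of arithmetic genus at most $k-2$. On a circle certain curves of genus $k-1$ occur as well. For $N\ge120$ the cubic case consists of exactly three families: polynomials, trigonometric polynomials, and elliptic functions on an oval.

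## Introduction

For a proper cone $\mathcal K$ let $C(\mathcal K)$ be the set of pairs $p\in\mathcal K$, $c\in\mathcal K^*$ with $\langle p,c\rangle=0$. A polynomial vanishing on $C(\mathcal K)$ is an *optimality constraint*. Primal-dual algorithms for symmetric cones are built on a large supply of bilinear constraints.

Rudolf, Noyan and Alizadeh [10] showed that the cone of nonnegative polynomials of degree at most $2n$ has only four independent bilinear constraints. They also discovered $2n+3$ further constraints that are linear in $p$ and quadratic in $c$, which they call Type I. The bilinear theory has since been developed in [11], and by Gowda and Tao [4], who identified the bilinear constraints with the Lie algebra of the automorphism group. We know of no corresponding explanation for constraints of higher degree.

The arguments of [10] start from the theory of Tchebycheff systems [7]. The cones of all such systems have the same description of complementarity in terms of zeros, and Faybusovich [2] computed self-concordant barriers for them. This suggests asking which of these cones have constraints beyond the bilinear ones, and what structure produces them.

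We answer this for real analytic extended Tchebycheff systems of dimension $N$, and for constraints that are linear in $p$ and of degree at most $N/60$ in $c$. In this range the structure is an algebraic curve, although no algebraicity is assumed:

- For a transcendental system, all these constraints are generated by bilinear ones.
- On an interval, the first new constraint has total degree exactly $g+3$. Here $g$ is the least arithmetic genus of a curve on which $V$ is a Riemann–Roch space.
- Apart from ordinary and trigonometric polynomials, only a one-parameter family of elliptic systems has new cubic constraints.

Constraints that are nonlinear in $p$ are not treated. The constant 60 is not optimized, but some lower bound on $N$ is necessary.

In spirit the result resembles the converse of Abel's theorem [5], where one identity forces analytic arcs to be algebraic. Our proof turns a constraint into a family of differential operators that almost preserve $V$, and extracts a multiplication operator from this family. The curve is then recovered by the construction familiar from commuting differential operators [8, 9]. The elliptic constraints have a precedent in the Poisson brackets of Feigin and Odesskii [3, 6]. Faces of cones of nonnegative functions on a given algebraic curve are studied in [1].

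Section 1 contains the background on Tchebycheff systems and curves. Section 2 proves the classification. Section 3 treats cubic constraints, and Section 4 treats higher genus and transcendental systems. The Appendix gives a low-dimensional exception.

## Notation

$I$ is a compact interval or a circle, and $\partial I$ is its set of endpoints. The field of real meromorphic functions on $I$ is $\mathbb F$.

For a finite set $Z\subset I$ with multiplicities, $V(-Z)$ is the space of those $f\in V$ that vanish on $Z$ with at least these multiplicities. A tuple of distinct points is identified with the sum of its points. $S^kV$ is the space of symmetric functions in $V^{\otimes k}$. For $\mathbf x=(x_1,\dots,x_k)$, the tuple with $x_i$ omitted is $\mathbf x_{\hat\imath}$.

For an operator $D=a+b\partial$, acting by $f\mapsto af+bf'$, we call $b\partial$ the *leading part*. The poles and residues of $D$ are those of $a$.

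Throughout Sections 1 and 2 we assume $N\ge60k$.

## 1 Tchebycheff Systems and Their Moment Cones

**Definition 1** A *system* is an $N$-dimensional space $V$ of real analytic functions on $I$ whose nonzero elements have at most $N-1$ zeros, counted with multiplicity. We put $\mathcal P_V=\{p\in V\mid p\ge0\text{ on }I\}$.

Hermite interpolation is uniquely solvable in $V$, so
$$\dim V(-Z)=N-\deg Z\qquad(\deg Z\le N).\tag{1}$$
On a circle $N$ is odd, because a periodic function has an even number of zeros.

For a finite set $S\subset I$, let $Z_S$ count the interior points of $S$ twice and the endpoints once.

**Lemma 1** *If $|S|\le k$, then $V(-Z_S)$ is spanned by nonnegative functions. Moreover $V$ contains a positive function.*

**Proof:** Enlarge $Z_S$ to degree $N-1$ by adding double interior points and, if parity requires it, one endpoint. A function with these zeros has no others, so it can be taken nonnegative. Do this twice, with disjoint added parts. The sum $p_0$ of the two functions has exactly the zeros $Z_S$. For $f\in V(-Z_S)$ the quotient $f/p_0$ is bounded, so $p_0+\varepsilon f\ge0$ for small $\varepsilon$. The case $S=\emptyset$ gives a positive function. ■

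Hence the cone generated by the evaluations $\delta_x$ is closed and equals $\mathcal P_V^*$. The set $C(\mathcal P_V)$ consists of the pairs $(p,\sum\lambda_i\delta_{x_i})$ with $p\ge0$, $\lambda_i>0$ and $p(x_i)=0$.

### 1.1 Constraints as Differential Operators

**Definition 2** A *Type I constraint of order $k$* is a polynomial $\Phi(p,c)$ that vanishes on $C(\mathcal P_V)$, is linear in $p$, and is homogeneous of degree $k$ in $c$. Its total degree is $k+1$. It is *essential* if it is not in the ideal generated by the bilinear constraints.

Polarize $\Phi(f,\cdot)$ and evaluate at $\delta_{x_1},\dots,\delta_{x_k}$. This identifies polynomials of this bidegree with linear maps $Q:V\to S^kV$. By Lemma 1 and comparison of coefficients in the $\lambda_i$, the map $Q$ is a constraint if and only if
$$Qf(x_1,\dots,x_k)=0\quad\text{whenever }f\in V(-Z_S),\ S=\{x_1,\dots,x_k\}.\tag{2}$$
The $x_i$ need not be distinct here.

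**Proposition 1** *Let $Q$ be a constraint of order $k$. There are unique operators $D_Y=a(x;Y)+b(x;Y)\partial$, symmetric in the tuple $Y$ of $k-1$ distinct interior points, such that for distinct interior $x_i$*
$$Qf(\mathbf x)=\sum_{i=1}^k(D_{\mathbf x_{\hat\imath}}f)(x_i).\tag{3}$$
*The functions $a$ and $b$ are analytic, except that $a$ may have simple poles along $x=y_j$. The function $b(\cdot\,;Y)$ vanishes on $\partial I$, and $D_Y$ maps $V(-2Y)$ into $V$.*

**Proof:** For distinct $x_i\in I$ the functionals $f(x_i),f'(x_i)$ are independent by (1). By (2), the functional $f\mapsto Qf(\mathbf x)$ is in their span and involves no derivative at an endpoint. This proves everything except the behavior along $x=y_j$.

Near an interior point of the diagonal $x_1=x_2$, replace the four functionals at $x_1,x_2$ by
$$f(x_1)+f(x_2),\quad f[x_1,x_2],\quad f'[x_1,x_2],\quad f[x_1,x_1,x_2,x_2],$$
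where brackets denote divided differences. On the diagonal these become $2f,f',f'',f'''/6$, so the new functionals remain independent. The coefficients of $Qf$ with respect to these four are therefore analytic and symmetric in $x_1,x_2$.

By (2), the last two coefficients vanish on the diagonal. By symmetry they are divisible by $(x_1-x_2)^2$. Since
$$(x_1-x_2)^2f[x_1,x_1,x_2,x_2]=f'(x_1)+f'(x_2)-2f[x_1,x_2],$$
the only denominator left is that of $f[x_1,x_2]$. ■

In particular, the bilinear constraints are the analytic operators $a+b\partial$ that preserve $V$ and have $b=0$ on $\partial I$. We call them *symmetries*. A constraint is inessential exactly when
$$D_Y=\sum_ig_i(Y)E_i\quad\text{with symmetries }E_i\text{ and }g_i\in S^{k-1}V.\tag{4}$$

From now on $k\ge2$, and $\rho(Y)$ denotes the residue of $D_Y$ at $y_1$. By (4), $\rho\equiv0$ for inessential constraints.

We will use the following local notation. Fix $Y=(o,S)$, where $S$ consists of $k-2$ points. Let $\operatorname{ord}$ be the order at $o$, and put
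$$\kappa=2k-4,\quad n=N-\kappa,\quad W=V(-2S),\quad W_t=\{f\in W\mid \operatorname{ord}f\ge t\}.$$
Then $\dim W_t=n-t$ for $0\le t\le n$. Let $D_j$ be the $j$th Taylor coefficient of $y\mapsto D_{(y,S)}$ at $o$. Then
$$D_jW_{j+2}\subset V.\tag{5}$$
Indeed, for $f\in W$ the difference $Qf(x,y,S)-D_{(y,S)}f(x)$ is a combination of $f(y)$ and $f'(y)$. Its $j$th Taylor coefficient vanishes if $\operatorname{ord}f\ge j+2$.

### 1.2 Algebraic Models

A *curve* is a real, projective, geometrically integral curve, possibly singular. Its *genus* is the arithmetic genus.

**Definition 3** A *model* of a subspace $V\subset\mathbb F$ consists of

- a curve $X$ whose function field $K$ is a subfield of $\mathbb F$, and
- a coherent subsheaf $\mathcal F$ of the constant sheaf $uK$, for some $0\ne u\in\mathbb F$,

such that $H^0(X,\mathcal F)=V$ and $\mathcal End\,\mathcal F=\mathcal O_X$.

The model is *exceptional* if some regular vector field on $X$ is locally, but not globally, the leading part of a first order operator $\mathcal F\to\mathcal F$.

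The condition $\mathcal End\,\mathcal F=\mathcal O_X$ can always be achieved by passing to the partial normalization $\operatorname{Spec}\mathcal End\,\mathcal F$, which does not increase the genus. For smooth $X$, the definition says that $V$ is, up to a weight, the space of all rational functions with prescribed bounds on their poles.

Let $g$ be the genus of $X$. Let $\tilde X$ be its normalization, of genus $\tilde g$, and let $\Delta$ be the conductor divisor on $\tilde X$. Put $\mathcal L=\mathcal F\cdot\mathcal O_{\tilde X}$. We use three standard facts.

**(F1)** If $\mathcal G$ is torsion-free of rank one and $h^0(\mathcal G)>g$, then $H^1(\mathcal G)=0$. (Otherwise duality would embed $\mathcal G$ in $\omega_X$.) Hence $H^0(\mathcal G)$ surjects onto every quotient of $\mathcal G$ of length less than $h^0(\mathcal G)-g$.

**(F2)** We have $\deg\Delta\le2(g-\tilde g)$ and $\omega_X\subset\omega_{\tilde X}(\Delta)$. The residue theorem holds for sections of $\omega_X$ with poles at smooth points [13, Ch. IV]. Also $\mathcal L(-\Delta)\subset\mathcal F\subset\mathcal L$.

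**(F3)** A regular vector field on $X$ is regular on $\tilde X$ [12]. It therefore preserves the conductor ideal and vanishes at the points of $\Delta$. Such fields form a space of dimension at most 3 if $\tilde g=0$, at most 1 if $\tilde g=1$, and 0 otherwise.

Suppose now that $V$ is a system and $N>g+1$. Each point of $I$ defines a real place of $K$. By (1), the resulting map $I\to\tilde X(\mathbb R)$ is an injective immersion, and we regard it as an inclusion. If $I$ is a circle, it is a whole component of $\tilde X(\mathbb R)$. By (F1), $V$ generates $\mathcal L$ along $I$. So an element of $V$ has the same zeros on $I$ whether it is viewed as a function or as a section of $\mathcal L$.

## 2 Main Results

**Theorem 1** *Let $k\ge2$ and let $V$ be a system of dimension $N\ge60k$. Then $\mathcal P_V$ has an essential Type I constraint of order at most $k$ if and only if one of the following holds:*

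1. *$V$ has a model of genus at most $k-2$.*
2. *$I$ is a circle and $V$ has an exceptional model of genus $k-1$.*

Sections 2.1–2.3 prove necessity, and Section 2.4 proves sufficiency. For necessity we may assume that the constraint $Q$ has order exactly $k$, because either conclusion for a smaller order implies condition 1.

### 2.1 Constraints without Poles

**Proposition 2** *If $\rho\equiv0$, then $Q$ is inessential.*

**Proof:** All the $D_Y$ now have analytic coefficients. Fix $S$ and an interior point $o\notin S$. Some nontrivial combination $a+b\partial$ of $D_0,\dots,D_{k+3}$ satisfies the $k+3$ linear conditions
$$b|_S=0,\qquad\operatorname{ord}a\ge2,\qquad\operatorname{ord}b\ge3.$$
By (5) it maps the two-dimensional space $W_{n-2}$ into $W_n=0$, so it is the zero operator.

Thus the derivatives of $y\mapsto D_{(y,S)}$ of order at most $k+3$ are dependent at every point. Near each $o$ in a dense open set, this function therefore satisfies a nonsingular linear differential equation of order at most $k+3$ with scalar coefficients. Its values there lie in the span of $D_0,\dots,D_{k+2}$.

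For $y\ne o$ near $o$, it follows that $D_{(y,S)}$ maps both $W_{k+4}$ and $W(-2y)$ into $V$. These spaces sum to $W$ by (1). By continuity, $D_{(y,S)}V(-2S)\subset V$ for all $y$. By symmetry, $D_Y$ maps every $V(-2Y_{\hat\jmath})$ into $V$, and these spaces sum to $V$. So $D_Y$ is a symmetry.

Write $D_Y=\sum g_i(Y)E_i$ in a basis of the symmetries. By (3), the function
$$x\mapsto\sum_j(D_{(x,Y_{\hat\jmath})}f)(y_j)=Qf(x,Y)-D_Yf(x)$$
belongs to $V$. The numbers $f(y_j),f'(y_j)$ can be prescribed freely. Hence $a(y;x,S)$ and $b(y;x,S)$ belong to $V$ as functions of $x$, for every $y\notin S$. Since the $E_i$ are independent, each $g_i$ belongs to $V$ in each variable. Interpolating in one variable after another gives $g_i\in S^{k-1}V$, which is (4). ■

### 2.2 A Pole Produces a Curve

**Proposition 3** *If $\rho(o,S)\ne0$, then $W_1=V(-2S-o)$ has a model of genus at most $2k-1$. Its function field is generated by the ratios of elements of any subspace $U\subset W_1$ of codimension at most $2k$.*

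**Proof:** The operator $D_j$ has a pole of order exactly $j+1$ at $o$, at most simple poles on $S$, and an analytic leading part.

For $m\ge1$, let $\mathcal E_m$ consist of the combinations $a+b\partial$ of $1,D_0,\dots,D_{m-1}$ that have no pole on $S$ and satisfy $b|_S=0$. These $\kappa$ conditions ensure that double zeros on $S$ are preserved. So by (5),
$$\dim\mathcal E_m\ge m+1-\kappa,\qquad \mathcal E_mW_t\subset W_{t-m}\quad(t\ge m+1).\tag{6}$$
Let $B_m$ be the space of coefficients $b$ occurring in $\mathcal E_m$. Elements of $\mathcal E_m$ with $b=0$ will be called *multipliers*.

*Step 1: there is a nonconstant multiplier.* Let $m=3\kappa+13=6k+1$. Let $\mathcal T$ be the space of operators $e_2\partial^2+e_1\partial+e_0$ over $\mathbb F$ that map $W_{2m+1}$ into $W$ and satisfy
$$\operatorname{ord}e_2\ge0,\qquad\operatorname{ord}e_1\ge-m,\qquad\operatorname{ord}e_0\ge-2m.$$
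If these three orders are at least $5,4,3$ respectively, the operator maps the three-dimensional space $W_{n-3}$ into $W_n=0$, so it is zero. Counting the remaining Laurent coefficients gives
$$\dim\mathcal T\le5+(m+4)+(2m+3)=3m+12.$$

On the other hand, $\mathcal T$ contains $\mathcal E_{2m}$, on which $e_2=0$. It also contains all compositions of two elements of $\mathcal E_m$. Their coefficients $e_2$ are the products of two elements of $B_m$. These products span a space of dimension at least $2\dim B_m-1$, as one sees from a basis with distinct orders. Therefore
$$(2\dim B_m-1)+(2m+1-\kappa)\le3m+12.$$
The multipliers in $\mathcal E_m$ thus form a space of dimension at least
$$m+1-\kappa-\tfrac12(m+\kappa+12)=\tfrac32.$$
Choose a nonconstant one, $\varphi$. The $D_j$ have distinct pole orders. So $\varphi$ has a pole at $o$ of some order $w$ with $1\le w\le6k+1$, and $\varphi\in\mathcal E_w$.

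*Step 2: a ring.* Choose $f_1,\dots,f_w\in W$ with $\operatorname{ord}f_i=n-i$, and put
$$\Lambda=\bigoplus_{i=1}^w\mathbb R[\varphi]f_i,\qquad R=\{\psi\in\mathbb F\mid\psi\Lambda\subset\Lambda\}.$$
The orders of the functions $\varphi^jf_i$ run exactly once through the integers less than $n$. By (6), those of positive order lie in $W_1$. There are $n-1$ of them, so
$$W_1=\{f\in\Lambda\mid\operatorname{ord}f\ge1\}.\tag{7}$$
Consequently $\psi\in R$ as soon as $\psi W_{n-w}\subset W_1$.

Since $Rf_1\subset\Lambda$, the ring $R$ is a finite $\mathbb R[\varphi]$-module of rank at most $w$, and its nonzero elements have order at most 0. Let $\Gamma\subset\mathbb Z_{\ge0}$ be the semigroup of their pole orders. A *gap* is a positive integer outside $\Gamma$.

*Step 3: there are few gaps.* Now let $m=16k$, so that $m+2w+1\le n$. For $D=a+b\partial\in\mathcal E_m$, the commutator $[D,\varphi]=b\varphi'$ maps $W_{n-w}$ into $W_1$ by (6). Hence $b\varphi'\in R$. Its pole order is at most $w+1$, so $\dim B_m\le w+2$.

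The multipliers in $\mathcal E_m$ also lie in $R$. By (6), the number of gaps in $[1,m]$ is therefore at most
$$\gamma:=\kappa+\dim B_m\le8k-1.$$
If $\ell$ is a gap, then for each $0\le i\le\ell$ one of $i$ and $\ell-i$ is a gap. So the $j$th gap is at most $2j-1$. Since $2\gamma+1\le m$, there are at most $\gamma$ gaps altogether.

*Step 4: the curve.* The semigroup $\Gamma$ meets every residue class modulo $w$, so $R$ has rank exactly $w$. Its fraction field $K$ has degree $w$ over $\mathbb R(\varphi)$. Hence $\Lambda\subset Kf_1$, and $o$ is the only pole of $\varphi$ among the places of $K$.

Adding the smooth point $o$ to $\operatorname{Spec}R$ gives a curve $X$. By Riemann–Roch, its genus is the number of gaps. The module $\Lambda$, with the condition $\operatorname{ord}\ge1$ at $o$, defines a sheaf on $X$. By (7), this is a model of $W_1$.

For $D\in\mathcal E_m$, the identity
$$D(\varphi^jf_i)=\varphi^jDf_i+j\varphi^{j-1}(b\varphi')f_i$$
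shows that $D\Lambda\subset\Lambda$. Thus $b\psi'=[D,\psi]\in R$ for all $\psi\in R$. Since $b$ is analytic at $o$, the field $b\partial$ is regular on $X$. By (F3), $\dim B_m\le3$, and the genus is at most $\gamma\le2k-1$.

Finally, $R$ contains functions of the coprime pole orders $4k-2$ and $4k-1$, and these generate $K$. Let $\psi$ be either one. Then $\psi W_{4k}\subset W_1$ by (7). Since $\dim W_{4k}>4k$, some nonzero $f\in W_{4k}$ has both $f\in U$ and $\psi f\in U$. So $\psi$ is a ratio of elements of $U$. ■

**Proposition 4** *If $\rho\not\equiv0$, then $V$ has a model of genus less than $8k$.*

**Proof:** The set where $\rho\ne0$ is open, so it contains two disjoint tuples $(o_1,S_1)$ and $(o_2,S_2)$. Put $Z_i=2S_i+o_i$, and let $(X_i,\mathcal F_i)$ be the model of $V(-Z_i)$ from Proposition 3.

The space $U=V(-Z_1-Z_2)$ has codimension $2k-3$ in each $V(-Z_i)$. So the two curves have the same function field $K$, and both sheaves lie in $uK$ for any nonzero $u\in U$.

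Let $\Delta_1,\Delta_2$ be the conductors on the common normalization $\tilde X$. Form $X_0$ by pinching $\Delta_1+\Delta_2$ to one point, whose local ring consists of the functions that are constant modulo this divisor. If the divisor is zero, take $X_0=\tilde X$. Both $X_i$ map birationally onto $X_0$. By (F2), the genus of $X_0$ is at most
$$\tilde g+\deg\Delta_1+\deg\Delta_2\le4(2k-1).$$

Push both sheaves forward to $X_0$. We have $h^0(\mathcal F_1\cap\mathcal F_2)=\dim U>8k$, so $H^1(\mathcal F_1\cap\mathcal F_2)=0$ by (F1). Therefore
$$H^0(\mathcal F_1+\mathcal F_2)=V(-Z_1)+V(-Z_2)=V.$$
Take $\mathcal F=\mathcal F_1+\mathcal F_2$ on $X=\operatorname{Spec}\mathcal End\,\mathcal F$. ■

### 2.3 The Exact Bound on the Genus

Let $Q$ be essential. By Propositions 2 and 4, $\rho\not\equiv0$ and $V$ has a model $(X,\mathcal F)$ of genus $g<8k$.

**Lemma 2** *If the points of $Y$ are smooth on $X$, then $D_Y$ preserves $\mathcal F$ away from $Y$, and its leading part is a regular vector field on $X$.*

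**Proof:** The operator $D=D_Y$ maps $H^0(\mathcal F(-2Y))$ into $H^0(\mathcal F)$. For independent sections $f_1,f_2$ of $\mathcal F(-2Y)$, in any coordinate and trivialization,
$$a=\frac{f_2'Df_1-f_1'Df_2}{f_1f_2'-f_2f_1'},\qquad b=\frac{f_1Df_2-f_2Df_1}{f_1f_2'-f_2f_1'}.$$
So $D$ is a rational operator on $\mathcal L$.

Extend scalars to $\mathbb C$, and let $P\in\tilde X\setminus Y$ have multiplicity $e$ in $\Delta$. By (F1) and (F2) we can choose $f_1,f_2$ of orders $e$ and $e+1$ at $P$. If $e=0$, then $a$ and $b$ are regular at $P$. If $e\ge1$, their pole orders are at most $e+1$ and $e$. Hence $D$ maps $\mathcal L(-3\Delta)$ into $\mathcal L(-\Delta)\subset\mathcal F$ away from $Y$.

The quotient $\mathcal F/\mathcal L(-3\Delta)$ has length at most $6g<N-2(k-1)-g$. By (F1), $V(-2Y)$ surjects onto it. This proves the first claim.

For local sections $\psi$ of $\mathcal O_X$ away from $Y$, we now get $b\psi'=[D,\psi]\in\mathcal End\,\mathcal F=\mathcal O_X$. At $Y$ the leading part is regular by Proposition 1. ■

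**Proof of necessity in Theorem 1:** Assume $g\ge k-1$, since otherwise condition 1 holds. Choose tuples $Y=(y,S)$ and $Y'=(y',S)$ of general smooth points with $\rho(Y)\ne0$ and $\rho(Y')\ne0$. A function on $X$ with at most simple poles at $g$ or fewer general points is constant.

Let $\xi$ be the leading part of $D_Y$. It is locally the leading part of an operator on $\mathcal F$, by Lemma 2 and the smoothness of $Y$. If this held globally, subtracting such an operator from $D_Y$ would leave a nonconstant function with at most simple poles on $Y$. This is impossible. So the model is exceptional, and in particular $\xi\ne0$.

By (F3) there are two cases.

*Case 1: $\tilde g=1$.* The field $\xi$ has no zeros. So $\partial I=\emptyset$ and $X$ is smooth.

*Case 2: $\tilde g=0$.* Then $X$ is singular, since $g\ge1$. The divisor $\Delta$ is not supported in $I$. Otherwise $V$ would surject onto $\mathcal L/\mathcal L(-\Delta)$ by (1), giving $\mathcal F=\mathcal L$ and $X=\tilde X$.

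The field $\xi$ has at most two zeros, and they include $\partial I$ and the points of $\Delta$. So $I$ is a circle, and $I=\mathbb P^1(\mathbb R)$. Thus $\Delta$ contains a pair of nonreal conjugate points.

In both cases $I$ is a circle and every regular vector field on $X$ is a multiple of $\xi$. Hence some $D_{Y'}-\lambda D_Y$ is a function. It has a pole at $y'$ and at most simple poles at the $k$ general points $y,y',S$. Therefore $g\le k-1$, and condition 2 holds. ■

### 2.4 Construction of the Constraints

**Proof of sufficiency in Theorem 1:** Let $(X,\mathcal F)$ be the given model, of genus $g$. Put $r=g+1$ under condition 1 and $r=g$ under condition 2. We construct an essential constraint of order $r+1\le k$.

*The kernel.* Choose general interior points $z_0,\dots,z_g\in I$ and put $Z=z_1+\dots+z_g$. Then $H^1(\mathcal O_X(Z))=0$. Let $\omega_l(y)\,dy$, $1\le l\le g$, be the basis of $H^0(\omega_X)$ dual to evaluation at $z_1,\dots,z_g$.

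We use the classical Cauchy kernel $G(x,y)$. As a function of $x$, it is the element of $H^0(\mathcal O_X(y+Z))$ that has residue 1 at $y$ and vanishes at $z_0$. It has two further properties.

- Its residue at $x=z_l$ is $-\omega_l(y)$. This is the residue theorem for $G(\cdot,y)\,\omega_l$.
- The differential $G(x,y)\,dy$ is the section $\eta_x$ of $\omega_X(x+z_0-Z)$ with residue $-1$ at $x$. This is the residue theorem for $G(\cdot,y)\,\eta_x$.

Form a column whose first entry is a multiplication operator and whose other entries are its residues on $Z$:
$$\mathbf v(y)=\big(G(\cdot,y),\,-\omega_1(y),\dots,-\omega_g(y)\big)^{\mathsf T}.$$

Under condition 2 we need one more column. The local operators with the given leading part differ by a cocycle in $\mathcal O_X$. Since $H^1(\mathcal O_X(Z))=0$, they can be corrected to a global operator $E$ with at most simple poles on $Z$. Its residues are not all zero, because the model is exceptional. Let $\mathbf v_E$ consist of $E$ and these residues.

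*The operators.* Choose independent sections $h_1,\dots,h_r$ of
$$\mathcal L\otimes\omega_{\tilde X}^{-1}(-2\Delta-z_0-\partial I).$$
They exist because, by (F2) and Riemann–Roch, this bundle has at least $N-4g-1\ge r$ independent sections. Multiplication by $h_i$ maps $\omega_X(z_0)$ into $\mathcal L(-\Delta-\partial I)\subset\mathcal F$. Define
$$D_Y=\det\big(h_i(y_j)\big)\cdot\det\big(\mathbf v(y_1),\dots,\mathbf v(y_r),\mathbf v_E\big),\tag{8}$$
omitting $\mathbf v_E$ under condition 1. The second determinant is expanded along its first row.

The operator $D_Y$ is symmetric in $Y$. It has no poles on $Z$, since each residue there is a determinant with two equal rows. Define $Qf$ by (3), with $r+1$ variables.

*The function $Qf$ lies in $S^{r+1}V$.* Fix a general $Y$ and consider $Qf(x,Y)$ as a function of $x$. The term $D_Yf$ is a section of $\mathcal F(Y)$. The other terms are combinations of $h_i(x)\omega_l(x)$ and $h_i(x)G(y_j,x)$, which are also sections of $\mathcal F(Y)$.

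Near a general point of $x_1=x_2$, the function $(x_1-x_2)Qf$ is analytic and antisymmetric, so it vanishes on the diagonal. The poles on $Y$ therefore cancel, and $Qf(\cdot,Y)\in V$. Symmetry and interpolation give $Qf\in S^{r+1}V$.

*Condition (2) holds.* By continuity we may assume that the interior points of $S$ are general. Let $f\in V(-Z_S)$. Move each $x_i$ a distance $i\varepsilon$, toward the interior if it is an endpoint.

At an interior point of $S$ we have $f=O(\varepsilon^2)$ and $f'=O(\varepsilon)$. The coefficients in (8) satisfy $a=O(1/\varepsilon)$ and $b=O(1)$, since each term contains $G$ at most once.

Endpoints occur only under condition 1, where $b=0$. There $f=O(\varepsilon)$. The functions $h_i(y)\omega_l(y)$ and $(x-y)h_i(y)G(x,y)$ are analytic for $x\notin Z$ and vanish for $y\in\partial I$. Hence $a=O(1)$ at an endpoint.

So every term of (3) is $O(\varepsilon)$, which proves (2).

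*The constraint is essential.* The residue of $D_Y$ at $y_1$ is $\det(h_i(y_j))$ times the determinant of the residue parts of the other $g$ columns. The $h_i$ are independent, as are the $\omega_l$, and the residue part of $\mathbf v_E$ is nonzero. So both factors are nonzero for general $Y$, and $\rho\not\equiv0$. ■

## 3 Cubic Optimality Constraints

Call two systems *equivalent* if they differ by an analytic change of variable and multiplication by a positive analytic function. Equivalent systems have linearly isomorphic cones.

**Theorem 2** *A system of dimension $N\ge120$ has an essential cubic constraint of Type I if and only if it is equivalent to one of the following:*

1. *The polynomials of degree at most $N-1$ on an interval.*
2. *The trigonometric polynomials of degree at most $(N-1)/2$, with $N$ odd.*
3. *The span of $u^i$ $(2i\le N)$ and $u^jv$ $(2j+3\le N)$, with $N$ odd, on the oval*
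$$v^2=u(u-1)(u-\lambda),\qquad0\le u\le1,$$
*for some $\lambda>1$.*

*These systems have at least $N$, $N+2$ and $N$ cubic constraints of Type I, respectively, that are independent modulo the inessential ones.*

**Proof:** Apply Theorem 1 with $k=2$. A model of genus 0 is $(\mathbb P^1,\mathcal O(N-1))$, and $I$ is an arc or the whole of $\mathbb P^1(\mathbb R)$. This gives exactly families 1 and 2.

Now let $I$ be a circle and consider a model of genus 1. Suppose $X$ is singular. Then $\deg\Delta\le2$ and $\mathcal L(-\Delta)\subsetneq\mathcal F\subsetneq\mathcal L$, so $\mathcal L=\mathcal O_{\mathbb P^1}(N)$. An element of $V$ with $N-1$ zeros on $I=\mathbb P^1(\mathbb R)$ would then have an $N$th real zero. This is impossible, so $X$ is smooth and $\deg\mathcal L=N$.

Take a section with $N-1$ zeros on $I$. Its last zero is real and lies on a second component $I'$ of $X(\mathbb R)$. Choose the origin of the group law on $I'$. Since $N-1$ is even, the sum of all the zeros lies in the circle group $I'$. It therefore equals $NO$ for some $O\in I'$, and $\mathcal L\cong\mathcal O(NO)$. The Weierstrass form with $O$ at infinity gives family 3.

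Conversely, the space in family 3 is $H^0(\mathcal O(NO))$. A nonzero element has at most $N$ zeros, and an even number of them on the oval. So this space is a system. Its model is exceptional: a global operator whose leading part is the invariant vector field would be a regular connection on a line bundle of nonzero degree.

In all three families, (8) gives constraints with $\rho$ equal to any prescribed section of $\mathcal L\otimes\omega_X^{-1}(-z_0-\partial I)$. Two choices of $z_0$ span all sections of $\mathcal L\otimes\omega_X^{-1}(-\partial I)$. These spaces have dimensions $N$, $N+2$ and $N$, and $\rho$ vanishes on the inessential constraints. ■

Thus for $N\ge120$ one essential cubic constraint of Type I forces at least $N$ of them. For $N=2n+1$, the cone of family 2 is isomorphic to the cone of nonnegative polynomials on the line, and $N+2$ is the number $2n+3$ found in [10]. For family 3, formula (8) has the shape of the kernel formula for the Feigin–Odesskii bracket [3, 6]. The new assertion of Theorem 2 is that the list is complete.

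## 4 Higher Genus and Transcendental Systems

**Corollary 1** *Let $X$ be a smooth curve of genus $g$, and let $\mathcal L$ be a line bundle with $h^0(\mathcal L)\ge60(g+2)$. Suppose its sections form a system on $I\subset X(\mathbb R)$. If $I$ is an arc, or if $g\ge2$, then the least total degree of an essential Type I constraint is exactly $g+3$.*

**Proof:** Theorem 1 gives an essential constraint of order $g+2$. Since $\mathcal L$ is very ample, the function field of any model contains $\mathbb R(X)$. So its normalization has genus at least $g$. For $g\ge2$ no model is exceptional, by (F3). Theorem 1 now excludes all smaller orders. ■

The sections form a system on every sufficiently short arc around a point where their Wronskian is nonzero. So every total degree from 3 upward occurs as the least one.

Singular models are needed even for very simple systems. The span of $1,t^2,t^3,\dots,t^N$ on $[1,2]$ has a cuspidal model of genus 1. It has no model of genus 0, because it defines a curve of degree $N$ in $\mathbb P^{N-1}$. For $N\ge180$, its first essential Type I constraint is therefore quartic.

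**Corollary 2** *Suppose two ratios of elements of a system $V$ are algebraically independent. Then every Type I constraint of order at most $N/60$ is generated by bilinear constraints.*

**Proof:** The function field of a model contains all ratios and has transcendence degree one. So $V$ has no model. ■

This applies to exponential systems $\{e^{\lambda_it}\}$ on compact intervals, and to Müntz systems $\{t^{\lambda_i}\}$ on compact subintervals of $(0,\infty)$, whenever two of the differences $\lambda_i-\lambda_j$ have an irrational ratio.

## Appendix: A Transcendental Example in Dimension Three

Theorems 1 and 2 fail without a lower bound on $N$. Let $V=\langle1,u,v\rangle$ on the oval
$$u-\log u+v-\log v=3.$$
The oval is analytic and has positive curvature, so $V$ is a system. On it $uv=e^{u+v-3}$, so $u$ and $v$ are algebraically independent and $V$ has no model.

The oval is an orbit of the Lotka–Volterra field $(u(1-v),\,v(u-1))$. In a complementary pair with both members nonzero, $c$ is a multiple of a point evaluation and $p$ defines the tangent line at that point. Hence
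$$p_1c_1(c_0-c_2)+p_2c_2(c_1-c_0)$$
is a cubic constraint of Type I.

A bilinear constraint gives a projective vector field tangent to the oval. In the coordinates $u,v$ it has degree at most two, and its quadratic part is radial. Since the oval is Zariski dense, this field is a polynomial multiple of the Lotka–Volterra field, and by degree a constant multiple. The quadratic part $uv(-1,1)$ is not radial, so the multiple is zero.

Thus the only bilinear constraints are the multiples of $\langle p,c\rangle$. The cubic above does not involve $p_0$, so it is essential.
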